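# Sharp Guarantees for the Vessel Speed Optimization Problem with Uncertain Port Times

Claude

*Autonomous unpublished manuscript*

A ship must make a fixed sequence of port calls within hard time windows, with the same convex fuel curve on all legs. Each port time lies in a known interval and is revealed on departure. Our benchmark is the best schedule, in hindsight, that a feasible policy could have produced. We give a policy that uses neither the fuel curve nor a probability distribution, and that sails every leg at most $K$ times as fast as the benchmark. Here $(K-1)e^K=\kappa-1$, and $\kappa$ is the ratio of maximum to minimum cruising speed. No smaller factor is possible, even for independent and identically distributed port times with a known distribution. We also determine, for every positive fuel curve, the optimal competitive ratio for total fuel.

**Keywords:** maritime transportation; speed optimization; uncertain port times; competitive analysis

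## 1. INTRODUCTION

A ship saves fuel by sailing slowly, but it also uses up the slack that protects it against delays in port. When port times are known, the best speeds are given by the recursive algorithm of Norstad, Fagerholt, and Laporte [6], which Hvattum et al. [3] proved exact. That algorithm never evaluates the fuel curve, so a single schedule is optimal for all convex curves. In [8], this property is explained for a wider class of resource allocation problems.

Uncertain port times have been handled by stochastic programming [11] and by dynamic programming [1,4]. These methods need both the fuel curve and the distribution of the port times. We are not aware of a worst case guarantee for a policy that lacks this information, or of a sharp bound on the fuel lost to the uncertainty. This article provides both for hard time windows.

We are given ports $0,\dots,n$. Leg $i$, from port $i$ to port $i+1$, has length $d_i>0$. Service at port $i$ starts at a time $t_i\in[\underline t_i,\bar t_i]$ and lasts $s_i\in[\underline s_i,\bar s_i]$. We take $\underline t_0=\bar t_0=0$ and $\bar t_n<\infty$, and the other window bounds may be infinite. The cruising speeds range over $[\underline v,\bar v]$, where $\kappa=\bar v/\underline v>1$. On leg $i$ the average speed is $v_i=d_i/(t_{i+1}-t_i-s_i)\in(0,\bar v]$. A value below $\underline v$ means that the ship sails at $\underline v$ and then waits.

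It is convenient to use the *spare time* per mile, $u_i=1/v_i-1/\bar v$, and to put $m=1/\underline v-1/\bar v$. A *fuel curve* $c(v)\ge0$ is a cost per mile for which
$$f(u)=c\bigl(1/(u+1/\bar v)\bigr)$$
is continuous, convex and non-increasing on $[0,\infty)$, and constant on $[m,\infty)$. The convex non-decreasing curves of [3], which are constant below $\underline v$, have this property.

A *scenario* is a vector of port times. A *policy* chooses $t_{i+1}$ knowing only $s_0,\dots,s_i$. It is *feasible* if it respects all time windows in every scenario. Define
$$L_n=\bar t_n,\qquad L_i=\min\{\bar t_i,\ L_{i+1}-\bar s_i-d_i/\bar v\}.$$
Since all remaining port times may be maximal, a feasible policy always has $t_i\le L_i$. We assume that $\underline t_i\le L_i$ for all $i$, as otherwise no policy is feasible. Let $z_i=L_i-t_i$ be the slack at port $i$, let $B_i=L_i-\underline t_i$, and let
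$$y_i=L_{i+1}-L_i-s_i-d_i/\bar v\ \ge 0$$
be the slack gained at port $i$. In a given scenario, the best that a feasible policy can do is to

$$\text{minimize}\quad \sum_{i=0}^{n-1} d_i f(u_i) \tag{1}$$

subject to $z_0=0$ and

$$z_{i+1}=z_i+y_i-d_iu_i,\qquad u_i\ge0,\qquad 0\le z_{i+1}\le B_{i+1}\qquad i=0,\dots,n-1. \tag{2}$$

We call a solution of (2) a *safe schedule*. Each safe schedule is produced by some feasible policy: follow the schedule, and switch to full speed if the port times depart from the scenario. The optimum of (1)–(2) is our benchmark. A planner who could ignore the bounds $L_i$ would not be a useful benchmark, since it might sail at $\underline v$ where every feasible policy must sail at $\bar v$. As (1)–(2) is a convex program, a randomized policy can be replaced by its average, so we consider only deterministic policies.

For a scenario and a number $\lambda\ge0$, define the *reserves*
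$$r_n(\lambda)=0,\qquad r_i(\lambda)=\operatorname{med}\{0,\ r_{i+1}(\lambda)+\lambda d_i-y_i,\ B_i\},$$
where med denotes the median. Each $r_i$ is continuous and non-decreasing, satisfies $r_i(0)=0$, and does not decrease when a port time increases. For $x\ge0$, let $\sigma_i(x)$ be the unique $\lambda\ge 0$ such that
$$\lambda d_i+r_{i+1}(\lambda)=x. \tag{3}$$
The *hindsight schedule* is defined by $u_i^*=\sigma_i(z_i^*+y_i)$, and its speeds are denoted by $v_i^*$. We will see that it solves (1)–(2) for every fuel curve, like the schedule of [3].

Let $\sigma_i^-$ and $\sigma_i^+$ be the functions $\sigma_i$ obtained when all port times after port $i$ are maximal and minimal, respectively. Both are known in advance, and $\sigma_i^-\le\sigma_i\le\sigma_i^+$ in every scenario.

Our policy simulates a *virtual ship* for each $\lambda\ge0$. Ship $\lambda$ prefers to use spare time $\lambda$ per mile, but stays between the pessimistic plan $\sigma_i^-$ and the optimistic plan $\sigma_i^+$. The real ship takes an average with respect to a probability measure $\nu$ on $[0,m]$, as shown in Algorithm 1. If the port times are certain, then $\sigma_i^-=\sigma_i^+$ and the algorithm follows the hindsight schedule.

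**Algorithm 1** *AverageShips*$(\nu)$

> $z_0^\lambda\leftarrow0$ for all $\lambda$
> **for** $i\leftarrow0$ **to** $n-1$ **do**
> &emsp;observe $s_i$ and compute $y_i$
> &emsp;**for all** $\lambda$ **do**
> &emsp;&emsp;$x_i^\lambda\leftarrow z_i^\lambda+y_i$
> &emsp;&emsp;$u_i^\lambda\leftarrow\operatorname{med}\{\sigma_i^-(x_i^\lambda),\ \lambda,\ \sigma_i^+(x_i^\lambda)\}$
> &emsp;&emsp;$z_{i+1}^\lambda\leftarrow x_i^\lambda-d_iu_i^\lambda$
> &emsp;**end for**
> &emsp;sail leg $i$ with spare time $u_i=\int u_i^\lambda\,\nu(d\lambda)$
> **end for**

We prove three results.

1. **Unknown fuel curve.** Let $K(\kappa)\in(1,\kappa)$ solve $(K-1)e^K=\kappa-1$. For one choice of $\nu$, every leg is sailed at most $K(\kappa)$ times as fast as in the hindsight schedule. No smaller factor is possible, even in expectation and for i.i.d. port times (Propositions 3 and 5).

2. **Known fuel curve.** Suppose that $c(\underline v)>0$. Let $h(\tau)$ be the left derivative of $\tau f(1/\tau)$, let $g(q)=\min\{u\ge0:f(u)\le q\}$, and put
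$$R(c)=\min\Bigl\{R\ge1:\ \int_0^\infty g\bigl(R\,h(\tau)\bigr)\,d\tau\le1\Bigr\}. \tag{4}$$
For another choice of $\nu$, the cost is at most $R(c)$ times the hindsight cost in every scenario. No smaller ratio is possible, even in expectation under a known distribution (Propositions 4 and 6). This lower bound uses dependent port times. We do not determine the worst ratio for independent ones.

3. **Individual instances.** For any route and any finitely supported distribution, the speed factor lost by not knowing the fuel curve equals the largest factor lost, over all fuel curves, by not knowing the future (Proposition 7).

Table 1 gives some values. The last column is the ratio guaranteed by always sailing at full speed. As we show after Proposition 6, it is also the worst case ratio of reoptimizing at each port under maximal port times.

TABLE 1. Guarantees for $c(v)=v^2$ on $[\underline v,\bar v]$, evaluated numerically and rounded up.

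| Speeds (knots) | $K(\kappa)$ | $R(c)$ | $c(\bar v)/c(\underline v)$ |
|---|---|---|---|
| 14–20 | 1.14 | 1.07 | 2.05 |
| 12–24 | 1.28 | 1.20 | 4.00 |

Several ingredients have precedents. The constant $K(\kappa)$ is also the optimal ratio for one-way trading [2]. Constraints (2) describe a battery with random recharges, for which [9] gives a near-optimal policy for long-run throughput under i.i.d. recharges. Our lower bounds hide the distance over which a fixed amount of time must be spread, as in speed scaling for a job of unknown size [5]. The identity behind Proposition 2 is related to the rising sun lemma [7]. Backward recursions for reserves and the decomposition of convex functions into hinges are standard.

Section 2 illustrates the algorithm, and Section 3 contains the proofs.

## 2. EXAMPLE

Consider four legs of 1,000 miles and speeds between 10 and 20 knots. The ship leaves port 0 at time 0 and must reach port 4 within 464 hours. Ports 1, 2, and 3 have no time windows, and each takes between 12 and 72 hours. We express spare time in hours per leg. For illustration, let $\nu$ put equal weight on $\lambda=16$ and $\lambda=40$. Table 2 shows one scenario.

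TABLE 2. Numerical example. Each triple lists $\sigma_i^-$, $u_i^\lambda$, and $\sigma_i^+$.

| $i$ | $s_i$ | $y_i$ | Ship 16 | Ship 40 | $u_i$ | $v_i$ | $v_i^*$ |
|---|---|---|---|---|---|---|---|
| 0 | 0 | 48 | 12, **16**, 48 | 12, **40**, 48 | 28 | 12.82 | 13.51 |
| 1 | 72 | 0 | 10.7, **16**, 32 | 2.7, **8**, 8 | 12 | 16.13 | 13.51 |
| 2 | 36 | 36 | 26, **26**, 52 | 18, **36**, 36 | 31 | 12.35 | 13.51 |
| 3 | 60 | 12 | 38, **38**, 38 | 12, **12**, 12 | 25 | 13.33 | 13.51 |

Both virtual ships use their preferred spare times on the first leg. Port 1 takes as long as possible, which leaves ship 40 with only 8 hours of slack. After the shorter stay at port 2, ship 16 can slow down without risk.

The hindsight schedule uses 24 spare hours on each leg. With $c(v)=v^2$, Algorithm 1 burns 3.3% more fuel than this schedule. Pessimistic reoptimization uses 12, 12, 30, and 42 spare hours and burns 8.8% more.

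## 3. ANALYSIS OF ALGORITHM 1

Write $a_+=\max\{a,0\}$. For $\lambda>0$ and a safe schedule $u$, let
$$M_\lambda(u)=\sum_i d_i\min\{u_i,\lambda\}.$$
Every fuel curve is a combination of hinges,
$$f(u)=f(m)+\int_{(0,m]}(\lambda-u)_+\,\gamma(d\lambda), \tag{5}$$
where the nonnegative measure $\gamma$ is the second derivative of $f$. Minimizing the cost for the hinge $(\lambda-u)_+$ is the same as maximizing $M_\lambda$. We first show that this can be done without knowing the future.

**Proposition 1.** *In every scenario, the schedules $u^*$ and $u^\lambda$ are safe, and for $\lambda>0$ both maximize $M_\lambda$ among safe schedules. In particular, $u^*$ solves (1)–(2) for every fuel curve.*

**Proof.** By (3),
$$x-d_i\sigma_i(x)=r_{i+1}(\sigma_i(x))\in[0,B_{i+1}]. \tag{6}$$
The same holds for $\sigma_i^-$ and $\sigma_i^+$ with their own reserves. Since $u_i^\lambda$ lies between these two plans, all the schedules are safe.

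Fix $\lambda>0$, and write $r_i=r_i(\lambda)$ and $\rho_i=r_{i+1}+\lambda d_i-y_i$. Any safe schedule satisfies
$$\begin{aligned}d_i\min\{u_i,\lambda\}+\min\{z_{i+1},r_{i+1}\}&\le\min\{z_i+y_i,\ \lambda d_i+r_{i+1}\}\\&=y_i+\min\{\rho_i,0\}+\min\{z_i,r_i\}.\end{aligned}$$
The last step uses $0\le z_i\le B_i$ and $r_i=\operatorname{med}\{0,\rho_i,B_i\}$. The inequality is tight whenever
$$(u_i-\lambda)(z_{i+1}-r_{i+1})\ge0. \tag{7}$$
Summing over $i$ and using $z_0=r_n=0$ gives
$$M_\lambda(u)\le\sum_i\bigl(y_i+\min\{\rho_i,0\}\bigr).$$
The right-hand side does not depend on the schedule, so any safe schedule satisfying (7) for all $i$ is a maximizer.

The hindsight schedule satisfies (7), because $z^*_{i+1}=r_{i+1}(u_i^*)$ and $r_{i+1}(\cdot)$ is non-decreasing. For ship $\lambda$, put $\sigma=\sigma_i(x_i^\lambda)$. If $u_i^\lambda>\lambda$, then $\lambda<u_i^\lambda=\sigma_i^-(x_i^\lambda)\le\sigma$, and (6) gives
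$$z_{i+1}^\lambda\ge r_{i+1}(\sigma)\ge r_{i+1}(\lambda).$$
If $u_i^\lambda<\lambda$, then $\sigma\le\sigma_i^+(x_i^\lambda)=u_i^\lambda<\lambda$, and both inequalities are reversed. Thus (7) holds. The last claim follows from (5). ∎

The next result is the main step. It bounds the cost of Algorithm 1 using only the hindsight speeds, regardless of the windows and the order of events.

**Proposition 2.** *Let $\nu$ be a probability measure on $[0,m]$, and put $\psi(\lambda)=\int_{[0,\lambda]}\mu\,\nu(d\mu)$. Algorithm 1 is a feasible policy. In every scenario it satisfies*
$$u_i\ge\psi(u_i^*)\qquad i=0,\dots,n-1, \tag{8}$$
*and, for every fuel curve,*
$$\sum_i d_if(u_i)\le\sum_i d_i\int_0^1 f\bigl(\psi(u_i^*/\xi)\bigr)\,d\xi. \tag{9}$$

**Proof.** The algorithm uses only observed port times. Its schedule is an average of safe schedules, so it is feasible.

We claim that $z_i^\lambda$ is continuous and non-increasing in $\lambda$. Indeed, with $x=z_i^\lambda+y_i$,
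$$z_{i+1}^\lambda=\operatorname{med}\{x-d_i\sigma_i^+(x),\ x-\lambda d_i,\ x-d_i\sigma_i^-(x)\}.$$
By (6), all three entries are continuous, non-decreasing in $x$, and non-increasing in $\lambda$. The claim follows by induction.

For $\lambda>0$, define
$$\theta_i(\lambda)=\min\{1,\ u_i^\lambda/\lambda\}=\min\{1,\ \sigma_i^+(x_i^\lambda)/\lambda\}.$$
The two expressions agree because $u_i^\lambda\ge\lambda$ if $\sigma_i^+(x_i^\lambda)\ge\lambda$, and $u_i^\lambda=\sigma_i^+(x_i^\lambda)$ otherwise. By the claim, $\theta_i$ is continuous and non-increasing, and it tends to 0 as $\lambda\to\infty$. Hence there is a random variable $\Lambda_i\ge0$ with $\Pr(\Lambda_i\ge\lambda)=\theta_i(\lambda)$ for all $\lambda>0$. It follows that
$$u_i\ge\int_{(0,m]}\lambda\,\theta_i(\lambda)\,\nu(d\lambda)=\mathrm E\,\psi(\Lambda_i). \tag{10}$$

Suppose that $u_i^\lambda<\lambda<u_i^*$. By concavity, the midpoint of $u^\lambda$ and $u^*$ would then be a safe schedule with a strictly larger value of $M_\lambda$, contradicting Proposition 1. Therefore $\theta_i(\lambda)=1$ for $0<\lambda<u_i^*$. This means that $\Lambda_i\ge u_i^*$ almost surely, and (8) follows from (10).

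Now let $\xi$ be uniform on $(0,1)$. By Proposition 1, for every $\lambda>0$,
$$\sum_i d_i\Pr(\Lambda_i\ge\lambda)=\frac{M_\lambda(u^\lambda)}{\lambda}=\frac{M_\lambda(u^*)}{\lambda}=\sum_i d_i\Pr(u_i^*/\xi\ge\lambda).$$
Thus the laws of the $\Lambda_i$ and the laws of the $u_i^*/\xi$ have the same sum when weighted by the $d_i$. By (10), monotonicity of $f$, and Jensen's inequality, $f(u_i)\le\mathrm E f(\psi(\Lambda_i))$. Multiplying by $d_i$ and summing gives (9). ∎

**Proposition 3.** *Let $K=K(\kappa)$, and let $\nu$ have density $1/(K\lambda)$ on $[(K-1)/\bar v,\ m]$. In every scenario and on every leg, Algorithm 1 satisfies*
$$v_i\le K\max\{v_i^*,\underline v\}.$$
*Consequently, $\sum_i d_i\,c(v_i/K)\le\sum_i d_i\,c(v_i^*)$ for all fuel curves simultaneously.*

**Proof.** Since $m=(\kappa-1)/\bar v$, the mass of $\nu$ is $\frac1K\ln\frac{\kappa-1}{K-1}=1$. Moreover,
$$\psi(u)=\frac1K\Bigl(\min\{u,m\}-\frac{K-1}{\bar v}\Bigr)_+.$$
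By (8),
$$\frac1{v_i}=\frac1{\bar v}+u_i\ \ge\ \frac1K\Bigl(\frac1{\bar v}+\min\{u_i^*,m\}\Bigr)=\frac1{K\max\{v_i^*,\underline v\}}.$$
The second claim holds because $c$ is non-decreasing and is constant below $\underline v$. ∎

We next record some facts about (4). The function $G(\tau)=\tau f(1/\tau)$ is convex and equals $f(m)\tau$ for $\tau\le1/m$. Its left derivative $h$ is therefore non-decreasing and left-continuous, with $h\ge f(m)$. The function $g$ is continuous, convex, and non-increasing on $[f(m),\infty)$, and takes values in $[0,m]$.

Put $\varphi_R(\tau)=g(Rh(\tau))$ and $I(R)=\int_0^\infty\varphi_R(\tau)\,d\tau$. Then $I$ is non-increasing, and it is right-continuous by monotone convergence. It vanishes at $R=f(0)/f(m)$, so the minimum in (4) exists.

**Proposition 4.** *For every fuel curve with $c(\underline v)>0$, there is a measure $\nu$, depending only on $c$, $\underline v$, and $\bar v$, for which Algorithm 1 satisfies*
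$$\sum_i d_i\,c(v_i)\le R(c)\sum_i d_i\,c(v_i^*)$$
*on every route and in every scenario.*

**Proof.** Let $R=R(c)$ and $\psi(\lambda)=\varphi_R(1/\lambda)$. This function is non-decreasing, right-continuous, and constant on $[m,\infty)$. It tends to 0 as $\lambda\to0$, since $\varphi_R$ is monotone and integrable.

Define $\nu(d\lambda)=d\psi(\lambda)/\lambda$ on $(0,m]$. By Fubini's theorem, this measure has mass
$$\int_0^\infty\psi(1/\tau)\,d\tau=I(R)\le1.$$
Place the remaining mass at 0. Then $\psi$ is the function associated with $\nu$ in Proposition 2.

By the definition of $g$, we have $f(\varphi_R(\tau))\le Rh(\tau)$. Hence, for $u>0$,
$$\int_0^1f\bigl(\psi(u/\xi)\bigr)\,d\xi=u\int_0^{1/u}f\bigl(\varphi_R(\tau)\bigr)\,d\tau\le R\,u\,G(1/u)=Rf(u).$$
For $u=0$, the left-hand side is $f(0)\le Rf(0)$. The result follows from (9). ∎

We now show that neither guarantee can be improved. Given a distribution of the port times, let $\mathrm{OPT}(c)$ be the least expected cost of a feasible policy that knows both $c$ and the distribution. Let $H(c)$ be the expected cost of the hindsight schedule, so that $H(c)\le\mathrm{OPT}(c)$. In the next two constructions, all legs have the same length $\delta$ and all port times lie in $[0,S]$. We call a port *short* if it takes time 0 and *long* if it takes time $S$.

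**Proposition 5.** *Let $1\le K<K(\kappa)$ and $C>0$. There is an instance with equal legs, a single deadline at the last port, and i.i.d. two-valued port times, on which no feasible policy satisfies*
$$\mathrm E\sum_i d_i\,c(v_i/K)\le C\cdot\mathrm{OPT}(c) \tag{11}$$
*for all fuel curves. This remains true if only curves that are convex in $v$ are considered.*

**Proof.** Let
$$\varphi(\tau)=\frac1K\Bigl(\min\{m,1/\tau\}-\frac{K-1}{\bar v}\Bigr)_+.$$
Its integral over $(0,\infty)$ is $\frac1K\ln\frac{\kappa-1}{K-1}>1$, which is infinite if $K=1$. Choose $\delta$ and $n$ such that $\sum_{k=1}^n\delta\varphi(k\delta)>1$.

Take $S=n\delta m$ and $\bar t_n=1+n(S+\delta/\bar v)$. Then $y_0=1+S-s_0$, and $y_i=S-s_i$ for $i\ge1$. Let each port independently be long with probability $\varepsilon$ and short otherwise.

For $k=1,\dots,n$, put
$$\lambda_k=\min\{m,1/(k\delta)\},\qquad \omega_k=\frac1{1/\bar v+\lambda_k},\qquad c_k(v)=(v-\omega_k)_+.$$
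Consider the policy that uses spare time $\lambda_k$ per mile whenever its slack permits, and otherwise uses all of its slack. The initial unit of slack suffices for the first $k$ legs, and one short port suffices for the rest of the route. This policy therefore has zero cost under $c_k$ unless $k<n$ and ports $0,\dots,k$ are all long. Hence
$$\mathrm{OPT}(c_k)\le\varepsilon^{k+1}n\delta\bar v.$$

Suppose that a policy satisfies (11). Let $v^{(k)}$ be its speed on the $k$th leg when ports $0,\dots,k-1$ are all long, an event of probability $\varepsilon^k$. Applying (11) to $c_k$ gives
$$v^{(k)}\le K(\omega_k+C\varepsilon n\bar v).$$
When all ports are long, the total spare time is at most 1, so
$$1\ge\sum_{k=1}^n\delta\Bigl(\frac1{K(\omega_k+C\varepsilon n\bar v)}-\frac1{\bar v}\Bigr)_+.$$
As $\varepsilon\to0$, the right-hand side tends to $\sum_k\delta\varphi(k\delta)>1$. This is a contradiction for sufficiently small $\varepsilon$. ∎

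**Proposition 6.** *Let $c(\underline v)>0$ and $1\le R<R(c)$. There is an instance with equal legs, equal window widths at ports $1,\dots,n$, and two-valued, possibly dependent, port times for which $\mathrm{OPT}(c)>R\cdot H(c)$.*

**Proof.** We have $I(R)>1$, and $\varphi_R$ is bounded and non-increasing. We can therefore choose $\delta>0$, an integer $N$, and $\eta>0$ such that the numbers $q_j=Rh(j\delta)+\eta$ satisfy
$$\varepsilon:=\sum_{j=1}^N\delta\,g(q_j)-(1+\delta m)>0.$$
Let $-w_j$ be the right derivative of $g$ at $q_j$. It is finite because $q_j>f(m)$, and convexity gives $w_1\ge\dots\ge w_N\ge0$.

Consider any $x_1,\dots,x_N\in[0,m]$ with $\sum_j\delta x_j\le1+\delta m$. Convexity of $g$ gives
$$x_j\ge g(f(x_j))\ge g(q_j)-w_j\bigl(f(x_j)-q_j\bigr).$$
Summing, we obtain $\sum_j\delta w_j(f(x_j)-q_j)\ge\varepsilon$. In particular, $w_1>0$.

Let $T\in\{1,\dots,N\}$ be random with $\Pr(T\ge j)=w_j/w_1$. Since $h$ is non-decreasing, $\sum_{j\le T}\delta q_j\ge R\,G(T\delta)$. Thus every such vector $x$ satisfies
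$$\mathrm E\Bigl[\sum_{j\le T}\delta f(x_j)-R\,G(T\delta)\Bigr]\ge\frac{\varepsilon}{w_1}. \tag{12}$$

Now take $S=1+\delta m$, and for $i\ge1$ let $\bar t_i=i(S+\delta/\bar v)$ and $\underline t_i=\bar t_i-1$. Then $B_i=1$ for $i\ge1$, and $y_i=S-s_i$. Starting from port 0, generate the port times in independent *cycles*. Each cycle consists of one short port followed by $T-1$ long ports, and contains the $T$ legs leaving those ports.

Consider the following safe schedule. It ends the first leg of each cycle with slack 1, which gives that leg a spare time of at least $m$. On the other legs of the cycle it uses spare time $1/(T\delta)$. Its cost in the cycle is at most $G(T\delta)$.

Fix a feasible policy, and condition on the history up to the start of a cycle at a port $i\le n-N$. Let $x_j$ be the minimum of $m$ and the spare time that the policy uses on the $j$th following leg if all ports after $i$ are long. The slack after the first leg is at most 1, so $\sum_{j=1}^N\delta x_j\le1+\delta m$. The policy pays $\sum_{j\le T}\delta f(x_j)$ in this cycle, and $T$ is independent of the history. Hence (12) applies.

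At least $\lfloor n/N\rfloor$ cycles start at ports $i\le n-N$, and fewer than $N$ legs lie outside these cycles. It follows that
$$\mathrm{OPT}(c)-R\cdot H(c)\ge\Bigl\lfloor\frac nN\Bigr\rfloor\frac{\varepsilon}{w_1}-RN\delta f(0),$$
which is positive for large $n$. ∎

The same routes show why pessimistic reoptimization, which is ship 0, is not enough. Let every cycle have $\lfloor1/(m\delta)\rfloor$ legs, so that the hindsight schedule sails at $\underline v$ throughout. Except on the first leg of each cycle, ship 0 spreads at most one unit of slack evenly over the whole remaining route. Its cost ratio therefore tends to $c(\bar v)/c(\underline v)$ as $\delta\to0$ and $n\delta\to\infty$.

The preceding bounds concern the worst route. The next result applies to each route separately. Write $F_K(\pi,c)=\mathrm E\sum_i d_i\,c(v_i/K)$ for a feasible policy $\pi$.

**Proposition 7.** *Fix a route, a finitely supported distribution of the port times, and $K\ge1$. The following statements are equivalent.*

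*(a) One policy $\pi$ satisfies $F_K(\pi,c)\le\mathrm{OPT}(c)$ for all fuel curves.*

*(b) One policy $\pi$ satisfies $F_K(\pi,c)\le H(c)$ for all fuel curves.*

*(c) For each fuel curve, some policy $\pi_c$ satisfies $F_K(\pi_c,c)\le H(c)$.*

**Proof.** Statement (b) implies (a), since $H\le\mathrm{OPT}$, and it clearly implies (c).

Let $c_\lambda$ be the curve with $f(u)=(\lambda-u)_+$, where $\lambda\in[0,m]$. Both $F_K(\pi,c)$ and $H(c)$ are linear in $c$. For $H$, this holds because the hindsight schedule does not depend on $c$. By (5), statement (b) therefore holds for $\pi$ as soon as
$$\Delta(\pi,\lambda):=F_K(\pi,c_\lambda)-H(c_\lambda)\le0\qquad\text{for all }\lambda\in[0,m].$$
Ship $\lambda$ is a feasible policy, so Proposition 1 gives $\mathrm{OPT}(c_\lambda)=H(c_\lambda)$. Thus (a) implies (b).

Finally, assume (c). The feasible policies, restricted to the support of the distribution, form a polytope in the arrival times. The function $\Delta$ is continuous, and it is convex in $\pi$. With $\gamma$ ranging over the probability measures on $[0,m]$, the minimax theorem [10] gives
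$$\min_\pi\max_\gamma\int\Delta(\pi,\lambda)\,\gamma(d\lambda)=\max_\gamma\min_\pi\int\Delta(\pi,\lambda)\,\gamma(d\lambda).$$
The right-hand side is at most 0, by (c) applied to the curves $\int c_\lambda\,\gamma(d\lambda)$. This proves (b). ∎

For $K=1$, Proposition 7 says exactly when the independence from the fuel curve found in [3] survives uncertainty. One policy is optimal for all fuel curves if and only if $\mathrm{OPT}(c)=H(c)$ for all of them.

**Proposition 8.** *Algorithm 1 can be implemented with $O(n^2)$ operations per port, where an operation is an arithmetic step or an evaluation of the mass or first moment of $\nu$ on an interval.*

**Proof.** The function $r_{i+1}(\lambda)+\lambda d_i-y_i$ is strictly increasing, so each step of the reserve recursion adds at most two breakpoints. All the functions $\sigma_i^\pm$ are therefore piecewise linear with $O(n)$ pieces, and can be computed in $O(n^2)$ operations in total.

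Store $z_i^\lambda$ as a piecewise linear function of $\lambda$. Since this function is monotone, composing it with $\sigma_i^\pm$ adds $O(n)$ breakpoints. The functions $\sigma_i^\pm(x_i^\lambda)-\lambda$ are strictly decreasing, so taking the median adds at most two more. Hence there are $O(n^2)$ pieces at every port. Both the update and the integration with respect to $\nu$ take time linear in the number of pieces. ∎
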